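\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\PP}{{\sf P}}
\newcommand{\var}{{\sf var}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\clP}{\mathcal{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Sharp Simulation Variance Exponents for the Moments of\\ Exact Linear Gaussian Particle Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the finite-$N$ form of the multi-objective problem from which Kim, Taghvaei and Mehta derived the linear feedback particle filter (FPF). The model is linear Gaussian, the $N$ particles have equal weights, and the filter must be {\em exact}: each particle has the posterior as its conditional law. An exact filter that is linear in Gaussian data has simulation variance at least $2/N$ for the standardized second moment. Without linearity, the least simulation variance for the first $k\ge2$ moments is shown to be $\exp(-(\frac12+o(1))(\ell!\,N/\sigma)^{1/\ell})$ as $N\to\infty$, with $k$ and the dimension $d$ fixed. Here $\ell=\lfloor k/2\rfloor$, and $\sigma$ is $1$ for even $k$ and $2$ for odd $k$. The deterministic FPF, started from suitably dependent particles, attains this exponent for every $k$ at once. The whole Pareto front of exponents is determined for the standardized moments. For $k=2$, the exponent is also found when $d$ grows subject to $N\ge(1+\delta)d$.
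\end{abstract}

\section{Introduction}

Kalman's duality obtains the optimal linear filter by minimizing a single mean-squared error. A particle filter has to estimate many functions of the state with one set of particles, so the corresponding problem has many objectives. Kim, Taghvaei and Mehta~\cite{KTM} posed this problem for $N$ particles that depend linearly on the data. They solved it after letting $N\to\infty$ and keeping only the test functions $x$ and $x^2$. Both objectives are then minimized together, by every member of a homotopy of exact filters. They suggested the functions $x^k$ as a larger class, and left the finite-$N$ simulation variance for future work.

Finite-$N$ errors of ensemble Kalman filters and linear FPFs have been studied extensively; cf.~\cite{DMT,TM,BDM} and the recent paper~\cite{DNR}. The mean-squared bounds in these works have order $1/N$. The first two moments of the initial particles can instead be matched by construction~\cite{Pham}, but the particles are then no longer Gaussian and other estimates become biased.

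Variance reduction without bias goes back to antithetic variates~\cite{HM} and to Haber's stochastic quadrature formulas~\cite{Haber}. For the Gaussian measure, the rules of~\cite{GM} are unbiased and integrate low-degree polynomials without error, but use unequal weights. The work closest to ours is the theory of complete mixability, which asks when identically distributed variables can have a constant sum. Wang and Wang~\cite{WW} minimized convex functions of a sum of scalars with a monotone density. This covers one even power of a scalar Gaussian, taken alone. Puccetti, Wang and Wang~\cite{PWW} showed that a density bounded below on a bounded interval is mixable for large $N$. Several moments together lead to a vector-valued problem, for which the survey~\cite[Sec.~2.5]{Wang} reports few results.

The goal of this paper is to find how small the simulation variance of an exact filter with equal weights can be. Its contributions, all for the linear Gaussian model, are the following:
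\begin{enumerate}
\item a lower bound for every exact filter and every finite set of moments, in fixed dimension as $N\to\infty$;
\item a construction that attains the exponent of this bound along any increasing sequence of such sets, which determines the Pareto front of exponents;
\item the exponent for the mean and covariance when the dimension grows and $N\ge(1+\delta)d$.
\end{enumerate}
Thus the order $1/N$, which is optimal for even moments among the exact linear estimators of~\cite{KTM}, can be improved to a stretched exponential and no further. The two objectives used in~\cite{KTM} remain compatible on this scale. The first three moments do not.

The paper is organized as follows. Sec.~\ref{sec:prelim} contains the background and Sec.~\ref{sec:duality} the optimization problem. Its solution in fixed dimension is given in Sec.~\ref{sec:fixed}, and growing dimension is treated in Sec.~\ref{sec:high}. The proofs are collected in the Appendix.

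\section{Preliminaries and background}\label{sec:prelim}

The state $X_t\in\R^d$ and the observation $Z_t$ satisfy
\begin{align*}
\ud X_t&=A_tX_t\ud t+\ud B_t,\qquad X_0\sim\mathcal N(m_0,\Sigma_0),\\
\ud Z_t&=C_tX_t\ud t+\ud W_t .
\end{align*}
The coefficients are continuous, $B$ and $W$ are Wiener processes with covariances $Q_t$ and $R_t$, and $X_0,B,W$ are independent. The matrices $Q_t,R_t,\Sigma_0$ are positive definite. Given $\clZ_t:=\sigma(Z_s;s\le t)$, the posterior is $\mathcal N(m_t,\Sigma_t)$, where
\begin{align*}
\ud m_t&=A_tm_t\ud t+{\sf K}_t(\ud Z_t-C_tm_t\ud t),\\
\dot\Sigma_t&=A_t\Sigma_t+\Sigma_tA_t^\top+Q_t-{\sf K}_tC_t\Sigma_t,
\end{align*}
and ${\sf K}_t:=\Sigma_tC_t^\top R_t^{-1}$. We write $\Gamma$ for the standard Gaussian measure on $\R^d$, and $\mu(f):=\int f\ud\mu$.

\newP{(A) Exact filters} A particle filter produces $X_t^1,\dots,X_t^N$ from the observations up to time $t$ and from independent randomness. It is {\em exact} if each $X_t^i$ has conditional law $\mathcal N(m_t,\Sigma_t)$ given $\clZ_t$. Up to a random relabeling of the particles, this says that $\frac1N\sum_if(X^i_t)$ is conditionally unbiased for every bounded $f$. The standardized particles
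\[
Y_t^i:=\Sigma_t^{-1/2}(X_t^i-m_t)
\]
then form an {\em ensemble}, by which we mean an $N$-tuple of random vectors, each of law $\Gamma$, with arbitrary dependence.

\newP{(B) Deterministic linear FPF} In the form derived in~\cite[Prop.~2]{KTM}, each particle obeys
\begin{align}
\ud X_t^i={}&A_tX_t^i\ud t+\tfrac12Q_t\Sigma_t^{-1}(X_t^i-m_t)\ud t\nonumber\\
&+{\sf K}_t\big(\ud Z_t-\tfrac12C_t(X_t^i+m_t)\ud t\big).\label{eq:fpf}
\end{align}

The next Proposition is essentially the computation in~\cite{KTM}. It shows that every ensemble arises from an exact filter.

\begin{proposition}\label{prop:flow}
Let $(Y^i)$ be an ensemble independent of $X_0,B,W$. Start~\eqref{eq:fpf} from $X_0^i=m_0+\Sigma_0^{1/2}Y^i$. Then the filter is exact, and $Y_t^i=O_tY^i$ for a deterministic orthogonal matrix $O_t$.
\end{proposition}

\section{Duality at finite $N$}\label{sec:duality}

\subsection{Linear estimators}

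Fix $T\ge0$ and $a\ne0$, and put $S_T^i=a^\top X_T^i$. The cost of a test function $f$ in~\cite[Sec.~III-B]{KTM} is $\E|\frac1N\sum_if(S_T^i)-f(a^\top X_T)|^2$. It is the sum of $\E\,\var[f(a^\top X_T)|\clZ_T]$, which no filter affects, and the {\em simulation variance}
\[
\mathcal E(f):=\E\Big|\frac1N\sum_{i}f(S_T^i)-\E[f(a^\top X_T)|\clZ_T]\Big|^2 .
\]
Its standardized version, for an ensemble and $f\in L^2(\Gamma)$, is
\[
V(f):=\E|\mu^N(f)-\Gamma(f)|^2,\qquad \mu^N:=\frac1N\sum_i\delta_{Y^i}.
\]
Standardizing the scalars $S_T^i$ gives an ensemble in dimension one. For the estimators of~\cite{KTM}, with or without noise terms, the $S_T^i$ are jointly Gaussian with the observations. When such an estimator is exact, its ensemble is therefore jointly Gaussian, and Mehler's formula gives the following elementary bound.

\begin{proposition}\label{prop:linear}
For a jointly Gaussian scalar ensemble and an even $f\in L^2(\Gamma)$, $V(f)\ge\var_\Gamma(f)/N$. In particular $V(y^2)\ge2/N$. Independent particles give equality.
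\end{proposition}

\subsection{Optimization problem}

We keep exactness and drop linearity. For a finite set $J$ of positive integers, let $\clP_J$ be the span of the constants and the functions $(a^\top y)^j$ with $a\in\R^d$, $j\in J$. Equivalently, $\clP_J$ consists of the polynomials whose nonconstant homogeneous components have degrees in $J$. Define
\begin{align*}
V_J&:=\sup\{V(f): f\in\clP_J,\ \Gamma(f^2)\le1\},\\
p_J&:=\PP\big(\mu^N(f)\ne\Gamma(f)\text{ for some }f\in\clP_J\big),
\end{align*}
and $V_j:=V_{\{j\}}$. The problem is to minimize $(V_1,V_2,\dots,V_k)$ over all exact filters. These quantities are invariant under orthogonal maps. By Prop.~\ref{prop:flow}, they are constant in time for the filter~\eqref{eq:fpf}, and their attainable values depend only on $N$ and $d$.

\subsection{A dual problem for polynomials}

Suppose $J$ contains an even number, and let $2\ell$ be the largest one. Let $f_{2\ell}$ denote the homogeneous component of $f$ of degree $2\ell$, and fix a unit vector $e$. Define
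\begin{equation}\label{eq:dual}
c_J:=\min\{\Gamma(f):f\in\clP_J,\ f\ge0,\ f_{2\ell}(e)=1\},
\end{equation}
which does not depend on $e$. Put $\sigma_J=1$ if $\max J=2\ell$, and $\sigma_J=2$ otherwise. The {\em exponent} of $J$ is
\begin{equation}\label{eq:exponent}
I_J:=\frac12\Big(\frac{c_JN}{\sigma_J}\Big)^{1/\ell}.
\end{equation}
If $J$ contains no even number, set $I_J:=\infty$.

\begin{proposition}\label{prop:cJ}
The minimum in~\eqref{eq:dual} is attained, and $c_J\ge\ell!$. If $J\supset\{2,4,\dots,2\ell\}$, then $c_J=\ell!$ in every dimension.
\end{proposition}

\section{Optimal particle filter in fixed dimension}\label{sec:fixed}

In this section $d$ is fixed and $N\to\infty$. The first Theorem is the lower bound.

\begin{theorem}\label{thm:lower}
Fix a finite set $J$ that contains an even number. Every ensemble, and hence every exact filter at every time, satisfies
\[
\min(V_J,p_J)\ge\exp\big(-(1+o(1))I_J\big),
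\]
where the term $o(1)$ depends only on $N$, $d$ and $J$.
\end{theorem}

The bound is attained, and for a whole sequence of sets by the same filter.

\begin{theorem}\label{thm:upper}
Let $J_1\subset J_2\subset\cdots$ be finite sets. For each $N$ there is an initial ensemble such that the exact filter~\eqref{eq:fpf} has the following properties, uniformly in the model and in $t\ge0$.
\begin{enumerate}
\item For each fixed $k$,
\[
\max(V_{J_k},p_{J_k})\le\exp\big(-(1-o(1))I_{J_k}\big).
\]
If $I_{J_k}=\infty$, both vanish for all large $N$.
\item Uniformly over $f\in L^2(\Gamma)$,
\[
V(f)\le(2+o(1))\var_\Gamma(f)/N .
\]
\end{enumerate}
\end{theorem}

By part~2, no test function loses more than a factor $2+o(1)$ relative to independent particles. The choice $J_k=\{1,\dots,k\}$ gives the answer for the original, uncentered objectives.

\begin{corollary}\label{cor:raw}
Fix the model, $T$, $a\neq0$ and $k\ge2$. Let $\ell=\lfloor k/2\rfloor$, and let $\sigma=1$ for even $k$ and $\sigma=2$ for odd $k$. Then
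\[
\inf\sum_{j=1}^k\mathcal E(x^j)=\exp\Big(-\big(\tfrac12+o(1)\big)\Big(\frac{\ell!\,N}{\sigma}\Big)^{1/\ell}\Big),
\]
where the infimum is over exact filters. One sequence of filters attains the right side for every fixed $T$, $a$ and $k$.
\end{corollary}

For $k=2,3,4,5$ the exponents are $N/2$, $N/4$, $\frac12\sqrt{2N}$ and $\frac12\sqrt N$. Other orderings of the moments give the rest of the Pareto front.

\begin{corollary}\label{cor:pareto}
Fix $k$. For every exact filter, the numbers $E_j=-\log V_j$ satisfy
\begin{equation}\label{eq:pareto}
\min_{j\in J}E_j\le(1+o(1))I_J,\quad \emptyset\ne J\subset\{1,\dots,k\}.
\end{equation}
Conversely, if numbers $E_j=E_j(N)\in[0,\infty]$ satisfy~\eqref{eq:pareto}, there are exact filters with $V_j\le e^{-(1-o(1))E_j}$ for all $j\le k$.
\end{corollary}

\begin{remark}
For the bi-objective problem of~\cite{KTM}, the front is the single point $(E_1,E_2)=(\infty,N/2)$. With the third moment it consists of two points,
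\[
(\infty,\ N/2,\ N/4)\quad\text{and}\quad(\infty,\ N/4,\ \infty).
\]
So the first three objectives have no common minimizer for large $N$. Estimating the third moment without error halves the best exponent for the second.
\end{remark}

\begin{remark}
Take $J_k=\{1,\dots,k\}$. Outside an event of probability $e^{-(1/2+o(1))N}$, the empirical mean and covariance (normalized by $N$) equal $m_t$ and $\Sigma_t$ at all times. The particles then also solve the interacting form of~\eqref{eq:fpf}, in which these two terms are empirical.

The construction relies on the deterministic FPF never forgetting the shape of its initial condition, which is a drawback for stability~\cite{TMG}. In the stochastic filters of~\cite[Thm.~2]{KTM}, independent noises add $\frac1N\int_0^T(v_t^\top Q_tv_t+w_t^\top R_tw_t)\ud t$ to $\mathcal E(x)$, in the notation used there, whatever the initial ensemble.
\end{remark}

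\section{Optimal particle filter in high dimension}\label{sec:high}

For the mean and covariance, the dimension may grow with $N$. Define
\[
I(x,d):=\tfrac12\big(x-d-d\log(x/d)\big).
\]

\begin{theorem}\label{thm:high}
Fix $\delta>0$, and let $N\to\infty$ with $d=d(N)\le N/(1+\delta)$. The infimum of $V_{\{1,2\}}$ over exact filters is
\[
\exp\big(-(1+o(1))I(N,d)\big).
\]
The filter~\eqref{eq:fpf}, with a suitable initial ensemble, attains this exponent at all times.
\end{theorem}

\begin{remark}
If $N\le d$, the empirical covariance is singular and $p_{\{1,2\}}=1$. Thm.~\ref{thm:high} shows that any fixed proportion of additional particles already permits an exact filter whose error in the mean and covariance is exponentially small in $d$.
\end{remark}

\section{Conclusion and directions for future work}

For exact filters and moment objectives, the finite-$N$ problem of~\cite{KTM} has been solved to leading order in the exponent. The obstruction is that an exact filter must occasionally place a particle so far out that the others cannot balance its moments.

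The results are asymptotic, and no claim is made that the construction is practical at moderate $N$. The lower bounds do not apply to weighted or biased filters. It remains open to find the subexponential factors, and to treat higher moments in growing dimension.

\appendix

Below, $c$ and $C$ are positive constants that do not depend on $N$, and $\lambda$ is Lebesgue measure on the unit ball. The {\em intensity} of a collection of random points $\zeta^i$ is the measure $f\mapsto\E\sum_if(\zeta^i)$. Any $N$ points with intensity $N\Gamma$ become an ensemble after a uniform random permutation.

\subsection{Proof of Propositions 1--3}

For Prop.~\ref{prop:flow}, the difference $X_t^i-m_t$ solves the linear ode with matrix $G_t=A_t-\frac12{\sf K}_tC_t+\frac12Q_t\Sigma_t^{-1}$. Let $F_t$ be its transition matrix. The Riccati equation reads $\dot\Sigma_t=G_t\Sigma_t+\Sigma_tG_t^\top$, so $\Sigma_t=F_t\Sigma_0F_t^\top$. Hence $O_t=\Sigma_t^{-1/2}F_t\Sigma_0^{1/2}$ is orthogonal. The vector $Y_t^i=O_tY^i$ has law $\Gamma$ and is independent of $\clZ_t$, which is exactness.

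For Prop.~\ref{prop:linear}, let $\rho_{ij}=\E Y^iY^j$, and let $\hat f_n$ be the coefficients of $f$ in the orthonormal Hermite basis. Mehler's formula gives
\[
V(f)=\sum_{n\ge1}\hat f_n^{\,2}\,N^{-2}\sum_{i,j}\rho_{ij}^n .
\]
Only even $n$ occur, and for these the inner sum is at least $N$.

For Prop.~\ref{prop:cJ}, the feasible set is closed and contains $|y|^{2\ell}$. On it, $\Gamma(f)$ is the $L^1$ norm, so the minimum is attained. A nonnegative polynomial has even degree, so every feasible $f$ has degree $2\ell$. Let $e$ be the first coordinate vector, and integrate out the other coordinates. This gives a nonnegative monic polynomial $\bar f$ of degree $2\ell$ on $\R$.

Let $\He_\ell$ be the monic Hermite polynomial, so that $\Gamma(\He_\ell^2)=\ell!$. Gauss quadrature at its zeros has positive weights and is exact up to degree $2\ell-1$~\cite{Szego}. Applied to $\bar f-\He_\ell^2$, it gives $\Gamma(f)\ge\ell!$. If $J\supset\{2,4,\dots,2\ell\}$, the even polynomial $\He_\ell(e^\top y)^2$ is feasible and gives equality.\done

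\subsection{Proof of Theorem 1}

Bounding a quadrature node by a nonnegative polynomial is a classical device~\cite{Szego}. An extra factor below accounts for the odd moments. Put $r_J:=\sqrt{2I_J}$, so that $\sigma_Jr_J^{2\ell}=c_JN$, and
\[
\Delta:=\sup\{|\mu^N(f)-\Gamma(f)|:f\in\clP_J,\ \Gamma(f^2)\le1\}.
\]

\newP{Step 1} Consider a configuration with $\Delta\le1$ and $r:=\max_i|Y^i|\ge1$. Orthogonal maps preserve $\Delta$, so we may assume that one particle is at $re$. Let $f$ be a minimizer in~\eqref{eq:dual}. Set $u=0$ if $\sigma_J=1$, and
\[
u(y)=(e^\top y/r)^{\max J-2\ell}\quad\text{if }\sigma_J=2 .
\]
The polynomial $uf_{2\ell}$ is odd, belongs to $\clP_J$, and has $L^2(\Gamma)$ norm at most $C$. At every particle $|u(y)|\le|y|/r\le1$, so $(1+u)f\ge0$ there. Keeping only the particle at $re$,
\begin{align*}
\frac{\sigma_J}{N}f(re)&\le\mu^N\big((1+u)f\big)\\
&=\mu^N(f+uf_{2\ell})+\mu^N\big(u(f-f_{2\ell})\big)\\
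&\le c_J+C\Delta+\frac Cr\,\mu^N(1+|y|^{2\ell}).
\end{align*}
The last integral is bounded, because $|y|^{2\ell}\in\clP_J$ and $\Delta\le1$. Also $f(re)=r^{2\ell}(1+O(1/r))$. Hence, for each $\eps>0$, there is $\alpha\in(0,1)$ such that for all large $N$,
\[
\max_i|Y^i|\ge(1+\eps)r_J\quad\Longrightarrow\quad\Delta\ge\alpha .
\]

\newP{Step 2} Since $Y^1$ has law $\Gamma$,
\[
p_J\ge\PP(\Delta\ge\alpha)\ge\exp\big(-(1+\eps)^2(1+o(1))I_J\big).
\]
Expansion in an orthonormal basis of $\clP_J$ gives $\E\Delta^2\le(\dim\clP_J)V_J$. So $V_J$ obeys the same bound, and $\eps$ is arbitrary.\done

\subsection{Two lemmas on sampling with prescribed moments}

Fix $d$ and a degree $K$. Let $\phi:\R^d\to\R^D$ list the nonconstant monomials of degree at most $K$. Correcting moments by moving a few points is familiar from the theory of designs~\cite{SZ}. Here the correction must also have an intensity that is known in advance.

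\begin{lemma}\label{lem:corr}
There are a constant $C_0$ and, for each integer $M\ge1$, a measure $\tau_M\le C_0M\lambda$ of integer mass with the following property. Let $\xi\in\R^D$ be random, with $\E\xi=0$ and $|\xi|_\infty\le M/C_0$. Using additional randomness, one can generate $\tau_M(1)$ points $\zeta^i$ with intensity $\tau_M$ such that
\begin{align*}
\textstyle\sum_i\phi(\zeta^i)&=\tau_M(\phi)+\xi\quad\text{a.s.},\\
\var\textstyle\sum_if(\zeta^i)&\le C_0(M+\E|\xi|^2)\lambda(f^2),\quad f\in L^2(\lambda).
\end{align*}
\end{lemma}

\newP{Step 1 (blocks)} The vectors $\partial_l\phi(y)$, $|y|<1$, span $\R^D$, since a polynomial whose gradient vanishes on a ball is constant. Choose a basis $\partial_{l_j}\phi(y_j^*)$, $j\le D$. Map $(y_1,\dots,y_D)$ to $\sum_j\phi(y_j)$ together with the $D(d-1)$ coordinates other than the $(y_j)_{l_j}$. This map is a diffeomorphism near $(y_j^*)$.

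Rescaling its inverse gives $\beta>0$, $\phi_0\in\R^D$ and a smooth injective map $\Theta(s,t)$ on $[-1,2]^D\times[0,1]^{D(d-1)}$, with Jacobian bounded away from zero. Its value is a $D$-tuple of points in the unit ball with
\[
\textstyle\sum_j\phi(y_j)=\phi_0+\beta s .
\]
A {\em block with label $s$} is the tuple $\Theta(s,t)$, with a fresh uniform $t$. If $s$ is uniform on a unit cube, each point of the block has law at most $C\lambda$.

\newP{Step 2 (labels)} Let $U$ and $U_{lm}$, for $l\le D$ and $m\le2M$, be uniform on $[0,1)^D$, independent of each other and of $\xi$. Coordinatewise, put
\[
H=\lfloor\xi/\beta+U\rfloor,\qquad U'=\xi/\beta+U-H .
\]
Then $U'$ is uniform on $[0,1)^D$ and $\E H=0$. If $C_0\ge1/\beta$, then $|H|_\infty\le M$. Take two blocks with labels $U'$ and $-U$. For each $(l,m)$, take a pair of blocks with labels
\[
U_{lm}+\mathbf 1_{\{m\le M+H_l\}}e_l\quad\text{and}\quad-U_{lm},
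\]
where $e_l$ is the $l$-th coordinate vector. All the labels add up to $\xi/\beta+M(1,\dots,1)$. So $\sum_i\phi(\zeta^i)-\xi$ is constant.

For each $l$, the expected number of pairs shifted by $e_l$ is $M$. The intensity $\tau_M$ therefore does not depend on the law of $\xi$, and $\tau_M\le CM\lambda$. Taking expectations identifies the constant as $\tau_M(\phi)$.

\newP{Step 3 (variance)} The sum of $f$ over the first two blocks has second moment at most $C\lambda(f^2)$. Given $H$, the pairs are independent, so their sum has conditional variance at most $CM\lambda(f^2)$. Its conditional mean is affine in $H$, with slopes at most $C\lambda(f^2)^{1/2}$. Finally, $\E|H|^2\le C(1+\E|\xi|^2)$.\done

\begin{lemma}\label{lem:mix}
Fix $c>0$, put $L=\log N$, and let $N$ be large. Let $\nu\ge c\lambda$ be a measure on $\{|y|\le L\}$ such that $N\nu(1)$ is an integer at most $N$. Then there are $N\nu(1)$ points $\zeta^i$ with intensity $N\nu$ such that $\sum_i\phi(\zeta^i)=N\nu(\phi)$ a.s. and
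\[
\var\textstyle\sum_if(\zeta^i)\le(1+o(1))N\nu(f^2),
\]
uniformly in $\nu$ and $f$. Their law depends measurably on $\nu$.
\end{lemma}

\newP{Proof} Let $M=\lceil N/\sqrt L\rceil$. For large $N$, the measure $\eta=N\nu-\tau_M$ is nonnegative, with integer mass $n$. Divide $\{|y|\le L\}$ into cells, the preimages under $\phi$ of a grid of cubes of side $1/L$. There are $S\le(2L^{K+1}+2)^D$ cells. Lay their $\eta$-masses end to end on $[0,n]$. Independently for $i=1,\dots,n$, choose a uniform point of $[i-1,i]$ and draw $\zeta^i$ from $\eta$ conditioned on the corresponding cell.

These points have intensity $\eta$. For all but at most $S$ indices, the cell is deterministic. So $\xi=\eta(\phi)-\sum_{i\le n}\phi(\zeta^i)$ has mean zero, and
\begin{align*}
|\xi|_\infty&\le N/L+2SL^K=o(M),\\
\E|\xi|^2&\le D(N/L^2+4SL^{2K})=o(N).
\end{align*}
Adding the points of Lemma~\ref{lem:corr} gives the required intensity and moments. The sum of $f$ over the first $n$ points has variance at most $\eta(f^2)\le N\nu(f^2)$. The sum over the added points has variance $o(N)\nu(f^2)$. The triangle inequality gives the stated bound. Each operation above is measurable in $\nu$.\done

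\subsection{Proof of Theorem 2}

It suffices to bound $p_J$ in part~1. Indeed, a polynomial of degree at most $k$ satisfies $\|f\|_{2s}\le(2s-1)^{k/2}\|f\|_2$ under $\Gamma$, for $s\ge1$ and in every dimension~\cite[Ch.~5]{Janson}. By Jensen's inequality, the $L^{2s}$ norm of $\mu^N(f)-\Gamma(f)$ is at most $\|f-\Gamma(f)\|_{2s}$. For $f\in\clP_J$ this error vanishes outside an event of probability $p_J$, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
V_J\le(2s-1)^{\max J}\,p_J^{1-1/s},\qquad s>1 .
\end{equation}

First fix $\eps\in(0,1)$ and finitely many sets $J_0:=\emptyset\subset J_1\subset\dots\subset J_n$. Let $K\ge\max J_n$ and $L=\log N$, and let $\Gamma_L$ be the restriction of $\Gamma$ to $\{|y|\le L\}$. Constants may depend on $d$, $\eps$ and these sets. Call a measure $\nu$ {\em regular} if $c\lambda\le\nu\le C\Gamma_L$, with constants uniform in all other parameters.

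We use the following fact twice. On a fixed finite-dimensional space of polynomials, any linear functional is integration against $h\lambda$ for a unique $h$ in that space. If the functional has norm $o(1)$, then $h=o(1)$ uniformly on the unit ball. So an $o(1)$ error in the moments of a regular measure can be removed while keeping it regular.

\newP{Step 1 (making room for a distant particle)} Let $J$ be one of the sets, with $I_J<\infty$. We claim that there is a regular probability measure $\kappa_e$ such that, for $f\in\clP_J$,
\begin{equation}\label{eq:kappa}
\kappa_e(f)=\Lambda(f):=\Gamma(f)-(1-\eps)c_Jf_{2\ell}(e).
\end{equation}
Let $\mathcal C$ be the convex cone of functionals on $\clP_J$ given by nonnegative, bounded, compactly supported densities. Its dual cone consists of the nonnegative $f\in\clP_J$. For such $f$, \eqref{eq:dual} gives $\Lambda(f)\ge\eps\Gamma(|f|)$. Thus every functional near $\Lambda$ is nonnegative on the dual cone, and so lies in the closure of $\mathcal C$.

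In finite dimension, a convex set and its closure have the same interior. Hence $\Lambda-c\lambda\in\mathcal C$ for some $c>0$. Since $\Lambda(1)=1$, the claim follows for large $N$. We construct $\kappa_e$ for one $e$, and obtain the others by a Borel choice of orthogonal maps.

\newP{Step 2 (placing it)} For $|x|>L$, let $J(x)$ be the last set among $J_0,\dots,J_n$ for which $|x|\le(1-\eps)r_J$, where $r_J=\sqrt{2I_J}$. It exists because $r_{J_0}=\infty$. We construct a probability measure
\begin{equation}\label{eq:mux}
\mu_x=\frac1N\sum_{y\in T_x}\delta_y+\nu_x
\end{equation}
that agrees with $\Gamma$ on $\clP_{J(x)}$, with $\nu_x$ regular. Write $J=J(x)$.

If $I_J=\infty$, take $T_x=\{x,-x\}$ and let $\nu_x$ be the multiple of $\Gamma_L$ with mass $1-2/N$. All odd moments vanish, as required.

Otherwise take $T_x=\{x\}$ if $\sigma_J=1$, and $T_x=\{x,-x\}$ if $\sigma_J=2$. Write $x=re$ with $|e|=1$. Any components of $f\in\clP_J$ above degree $2\ell$ are odd and cancel. For $\Gamma(f^2)\le1$ we thus have
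\[
\frac1N\sum_{y\in T_x}f(y)=\frac{\sigma_Jr^{2\ell}}Nf_{2\ell}(e)+O(1/L),
\]
because $r^{2\ell-1}/N\le C/r$. Put
\[
\theta=\frac{\sigma_Jr^{2\ell}}{(1-\eps)c_JN}\in[0,1].
\]
By~\eqref{eq:kappa}, using $(1-\theta)\Gamma_L+\theta\kappa_e$ as the second term of~\eqref{eq:mux} gives the required moments, including the mass, up to $o(1)$ uniformly in $x$. Removing this error defines $\nu_x$.

\newP{Step 3 (balancing the other moments)} Put $w_x=|x|^{K+1}$. The moments of $\mu_x$ up to degree $K$ are $O(|x|^K)$, so those of $(\Gamma-\mu_x)/w_x$ are $O(1/L)$. Correcting $\Gamma_L$ therefore gives a regular probability measure $\tilde\nu_x$ with
\begin{equation}\label{eq:balance}
(\mu_x+w_x\tilde\nu_x)(f)=(1+w_x)\Gamma(f),\quad\deg f\le K .
\end{equation}
In particular, $\tilde\nu_x$ also agrees with $\Gamma$ on $\clP_{J(x)}$.

\newP{Step 4 (the ensemble)} On $\{|x|>L\}$, define
\[
\pi(\ud x)=\frac N{|T_x|}\Gamma(\ud x),\qquad q=\int(1+w_x)\,\pi(\ud x).
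\]
Since $L=\log N$, we have $q=o(N^{-2})$. The number $|T_x|$ depends only on $|x|$. So the atoms in~\eqref{eq:mux}, integrated against $\pi$, add up to $\Gamma-\Gamma_L$. Define $\nu_0$ by
\begin{equation}\label{eq:decomp}
\Gamma=(1-q)\nu_0+\int(\mu_x+w_x\tilde\nu_x)\,\pi(\ud x).
\end{equation}
Then $(1-Cq)\Gamma_L\le(1-q)\nu_0\le\Gamma_L$, so $\nu_0$ is a regular probability measure. By~\eqref{eq:balance}, it agrees with $\Gamma$ up to degree $K$.

Generate the particles in one of three ways.
\begin{enumerate}
\item With probability $1-q$, apply Lemma~\ref{lem:mix} to $\nu_0$.
\item With probability $\pi(\ud x)$, take the points of $T_x$ and apply Lemma~\ref{lem:mix} to $\nu_x$ for the others.
\item With probability $w_x\pi(\ud x)$, apply Lemma~\ref{lem:mix} to $\tilde\nu_x$.
\end{enumerate}
By~\eqref{eq:decomp}, the intensity is $N\Gamma$. A moment in $\clP_{J_k}$ can be wrong only in cases 2 and 3, and only when $J(x)$ precedes $J_k$. This requires $|x|>(1-\eps)r_{J_k}$. Therefore $p_{J_k}=0$ if $I_{J_k}=\infty$, and otherwise
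\begin{align*}
p_{J_k}&\le2N\int_{|x|>(1-\eps)r_{J_k}}|x|^{K+1}\,\Gamma(\ud x)\\
&=\exp\big(-(1-\eps)^2(1+o(1))I_{J_k}\big).
\end{align*}

\newP{Step 5 (general test functions)} Let $\Gamma(f)=0$ and $\Gamma(f^2)=1$, and put $b=\Gamma_L(f^2)$. The measure $\Gamma-(1-q)\nu_0$ is nonnegative, has mass $q$, and is at most $\Gamma$. Hence $|(1-q)\nu_0(f)|\le\sqrt q$. By Lemma~\ref{lem:mix}, case 1 contributes at most $(b+o(1))/N$ to $V(f)$.

In cases 2 and 3, split $\mu^N(f)$ according to whether $|Y^i|>L$. At most two particles lie beyond $L$, and these particles have intensity $N(\Gamma-\Gamma_L)$. Their part has second moment at most $2(1-b)/N$. By Jensen's inequality and regularity, the other part has second moment at most $Cq$ on these two cases. Altogether,
\[
NV(f)\le b+2(1-b)+o(1)\le2+o(1).
\]

\newP{Step 6 (all sets at once)} For $n\ge4$, take $\eps=1/n$. Steps 1--5 give thresholds $N_n$, which we take strictly increasing, with the following property. For $N\ge N_n$ there is an ensemble with $p_{J_k}\le e^{-(1-3/n)I_{J_k}}$ for all $k\le n$, and $NV(f)\le(2+1/n)\var_\Gamma(f)$ for all $f$. Use this ensemble when $N_n\le N<N_{n+1}$, and independent particles when $N<N_4$. Inequality~\eqref{eq:holder} with $s$ arbitrarily large, and Prop.~\ref{prop:flow}, complete the proof.\done

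\subsection{Proof of Corollaries 1 and 2}

Write $S_T^i=\hat S+s\tilde Y^i$, where $\hat S=a^\top m_T$ and $s^2=a^\top\Sigma_Ta>0$. The errors in the first $k$ empirical moments of $(S_T^i)$ and of $(\tilde Y^i)$ are linear combinations of one another, with coefficients polynomial in $\hat S$.

For the filter of Thm.~\ref{thm:upper}, the $\tilde Y^i$ are projections of the $Y^i$ on a fixed unit vector. They are independent of $\hat S$, which has moments of all orders. This gives the upper bound in Cor.~\ref{cor:raw}. For the lower bound, condition on an event $\{|\hat S|\le C\}$ of probability at least $1/2$. By exactness, $(\tilde Y^i)$ is still a scalar ensemble, so Thm.~\ref{thm:lower} applies with $d=1$. The two exponents agree by Prop.~\ref{prop:cJ}.

For Cor.~\ref{cor:pareto}, decomposing into homogeneous components gives $V_J\le C\max_{j\in J}V_j$. So~\eqref{eq:pareto} follows from Thm.~\ref{thm:lower}. Conversely, order the indices so that $E_{j_1}\ge\dots\ge E_{j_k}$, and apply Thm.~\ref{thm:upper} to $J_n=\{j_1,\dots,j_n\}$. Then $V_{j_n}\le V_{J_n}$, while~\eqref{eq:pareto} gives $E_{j_n}\le(1+o(1))I_{J_n}$. The ordering may vary with $N$, but there are only $k!$ possibilities.\done

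\subsection{Proof of Theorem 3}

Let $\chi$ be the chi-square law with $d$ degrees of freedom. Its density $\rho$ satisfies
\begin{equation}\label{eq:chi}
r\rho(r)=d\,\rho(d)\,e^{-I(r,d)},\qquad c\sqrt d\le d\,\rho(d)\le C\sqrt d,
\end{equation}
by direct substitution and Stirling's formula. The hypothesis gives $I(N,d)\ge cN$, so powers of $N$ are negligible. Also $0\le\partial_xI\le\frac12$ for $x\ge d$.

\newP{Step 1 (lower bound)} Let $P=\frac1N\sum_iY^i(Y^i)^\top$. Then $\|P-\mathrm{Id}\|_F\ge|Y^1|^2/N-1$. Since $\Gamma(y_j^2y_l^2)\le3$,
\[
3d^2V_{\{1,2\}}\ge\E\|P-\mathrm{Id}\|_F^2\ge N^{-2}\chi([N+1,N+2]).
\]
By~\eqref{eq:chi}, the right side is at least $cN^{-3}e^{-I(N,d)}$.

\newP{Step 2 (truncation)} For the upper bound, pass to a subsequence along which $d$ is constant or $d\to\infty$. Thm.~\ref{thm:upper} covers the first case. In the second we may assume that $d$ is even, by otherwise working in dimension $d+1$ and dropping a coordinate. This changes $I(N,d)$ by $O(\log N)$.

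Fix an integer $g\ge3$ so large that $b:=(1-2/g)N\ge(1+\delta/2)d$ for large $N$. Since $(2r\rho(r))'=(d-r)\rho(r)$,
\[
\theta:=\frac{\int_b^\infty(r-d)\,\chi(\ud r)}{\int_0^d(d-r)\,\chi(\ud r)}=\frac{b\rho(b)}{d\,\rho(d)}=e^{-I(b,d)} .
\]
Define a number $p$ and a probability measure $\nu$ by
\[
(1-p)\nu=(1-\theta)\chi|_{[0,d]}+\chi|_{(d,b]} .
\]
Then $\nu$ has mean $d$. The Chernoff bound $\chi((b,\infty))\le\theta$ gives $p\le2\theta\le2e^{-I(N,d)+N/g}$.

\newP{Step 3 (squared lengths)} Write $N=gn_1+(g+1)n_2$, with both integers asymptotic to $N/(2g+1)$. Let $n$ be either one. Let $\tilde\nu$ be the law of $(r-d)/\sqrt d$ under $\nu$. By~\eqref{eq:chi}, $\tilde\nu\ge c\lambda$ on $\R$. It is supported on an interval of length at most $N/\sqrt d=o(n)$.

Use Lemma~\ref{lem:corr} in dimension one, with $K=1$ and $M=\lfloor cn/C_0\rfloor$. Cut $n\tilde\nu-\tau_M\ge0$ into consecutive intervals of unit mass, and draw one point from each. Their sum differs from its mean by at most $N/\sqrt d=o(M)$, so the Lemma removes the difference. Undoing the scaling gives $n$ numbers with intensity $n\nu$ and sum $nd$.

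Do this for $n_1$ and for $n_2$, and assign the resulting numbers $r_j$ the multiplicities $g_j=g$ and $g_j=g+1$, respectively. Then $\sum_jg_jr_j=Nd$ and $0\le r_j\le b$.

\newP{Step 4 (directions)} Let $h_j=\lfloor(g_j-1)/2\rfloor$. The numbers $g_jr_j/(2Nh_j)$, each repeated $h_j$ times, lie in $[0,1]$ and have sum $d/2$. By the Schur--Horn theorem~\cite{Horn}, numbers in $[0,1]$ with an integer sum form the diagonal of a real orthogonal projection. They are therefore the squared lengths of vectors $u_{js}\in\R^{d/2}$, $s\le h_j$, with $\sum_{j,s}u_{js}u_{js}^\top=\mathrm{Id}$.

For each $j$, multiply the matrix $[u_{j1}\cdots u_{jh_j}]$ on the right by an orthogonal matrix so that its columns become orthogonal. This preserves $\sum_su_{js}u_{js}^\top$ and its trace. For $m=1,\dots,g_j$, set
\[
y_{jm}=\sqrt{\frac{2N}{g_j}}\,\sum_{s=1}^{h_j}\begin{pmatrix}\cos(2\pi ms/g_j)\,u_{js}\\ \sin(2\pi ms/g_j)\,u_{js}\end{pmatrix}\in\R^d .
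\]
Orthogonality of the columns gives $|y_{jm}|^2=r_j$. As functions of $m$, the sines and cosines have mean zero, are mutually orthogonal, and have squared norm $g_j/2$. Hence
\[
\sum_{j,m}y_{jm}=0,\qquad\frac1N\sum_{j,m}y_{jm}y_{jm}^\top=\mathrm{Id}.
\]
The pairs $((r_j),(y_{jm}))$ satisfying these identities form a compact set, so the configuration can be chosen as a Borel function of $(r_j)$.

\newP{Step 5 (the ensemble)} With probability $1-p$, use this configuration, multiplied by an independent Haar orthogonal matrix. Its intensity is $N$ times the spherically symmetric law under which $|y|^2$ has law $\nu$. With probability $p$, use independent spherically symmetric points with $|y|^2$ distributed as $(\chi-(1-p)\nu)/p$. The total intensity is $N\Gamma$, and
\[
p_{\{1,2\}}\le2e^{-I(N,d)+N/g}.
\]
Since $g$ is arbitrarily large and $I(N,d)\ge cN$, the Theorem follows from~\eqref{eq:holder} and Prop.~\ref{prop:flow}.\done

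\end{document}
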